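# The Cost of Rationalizability in Language-based Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bjorndahl, Halpern, and Pass proved that every finitely specified game over their language of belief has a rationalizable strategy. For finite strategy sets, we ask how small a model of common belief of rationality can be, and how hard one is to find. When the payoff formulas are written out in full, a model of polynomial size always exists, and finding one is in PPAD. If no belief operator occurs directly under another of the same player, then $k(m+1)$ types suffice for a player with $k$ strategies and $m$ belief subformulas, and this bound is attained.

Three lower bounds limit further improvement. Finding a rationalizable strategy for each player is at least as hard as Sink-of-Verifiable-Line. If formulas may both share subformulas and directly nest one player's beliefs, then exponentially many types can be necessary, and the search problem is PSPACE-hard in $2\times2$ games. Finally, even without sharing or such nesting, deciding whether a given strategy is rationalizable is EXPTIME-hard.

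## 1. INTRODUCTION

Rationalizability in a classical finite game has a short certificate. One lists some strategies and gives, for each, a belief about the listed strategies that makes it a best response. With correlated beliefs allowed, linear programming finds such a list in polynomial time.

The *language-based games* of Bjorndahl, Halpern, and Pass [4], which extend psychological games [12], let payoffs depend on statements about beliefs. Nash equilibria can then fail to exist, but Theorem 1 of [4] guarantees a rationalizable strategy whenever the payoffs are given by finitely many formulas of belief logic. The theorem rests on compactness and gives no bound on the certificate. One belief per strategy may no longer be enough, since a player can be affected by his opponent's reasons for a choice.

*Example 1. The surprise proposal revisited.* In the opening example of [4], Bob wants to propose exactly when Alice is not expecting it. Common belief of rationality can be sustained with two types of Bob. The first proposes, thinking that Alice takes him for the second. The second holds back, thinking that she takes him for the first. One type will not do, because Alice would then be sure of his actual choice.

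Now let Bob's wishes involve a long formula about beliefs. How many types does he need? □

One would expect exponentially many. Satisfiability with common belief is EXPTIME-complete, and some satisfiable formulas have only exponentially large models [15]. We show that common belief of rationality nevertheless has a polynomial-size model, and then construct games that mark the limits of this improvement.

Table 1 summarizes the results. Player $i$ has $k_i$ strategies, and the payoff formulas contain $m_i$ distinct subformulas $B_i\psi$ and $\ell_i$ occurrences of $B_i$. A specification is *plain* if its formulas are written out, *shared* if they are given as circuits, and *alternating* if no $B_i$ occurs directly under another $B_i$. SVL stands for Sink-of-Verifiable-Line.

| Goal | Specification | Types of player $i$ | Complexity |
|---|---|---|---|
| Some rationalizable profile | alternating | at most $k_i(m_i+1)$; attained | in PPAD; SVL-hard |
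| Some rationalizable profile | plain | at most $k_i(\ell_i^2+1)$ | in PPAD; SVL-hard |
| Some rationalizable profile | shared | at most $k_i2^{m_i}$; $2^{m_i}$ can be needed | polynomial space; PSPACE-hard |
| A given strategy | plain and alternating | $2^{\Omega(m_i)}$ can be needed | EXPTIME-hard |

**Table 1: The cost of rationalizability.**

The first three rows are governed by how often a player's beliefs can change as the set of states he considers possible grows. A plain formula can change its truth value only polynomially often, and a form of Sperner's lemma turns this into a small model. A shared formula can use introspection to select the lexicographically least of exponentially many possibilities. This lets a game force a long computation on every model, however uncertain the players are. The selection mechanism is the main idea behind the third row.

The closest earlier results are the existence theorem of [4] and the analyses of common belief of rationality in psychological games by Jagau and Perea [16] and by Battigalli, Corrao, and Sanna [2]. We know of no earlier polynomial bound on model size, or complexity lower bound, for rationalizability in finitely specified language-based games. Fayaz-Bakhsh and Fazli [9] study certificates and complexity for a different notion, in which players observe some of their opponents' mixed strategies. Alternating formulas are studied by Ding, Holliday, and Zhang [8]. Our combinatorial lemma is a case of the generalized Sperner lemma [11], proved by variable-dimension pivoting [17]. The EXPTIME bound adapts standard encodings in modal logic [10, 14].

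Section 2 fixes the definitions, and Section 3 presents three families of games. Section 4 treats the size of models, and Section 5 treats computation.

## 2. FOUNDATIONS

### 2.1 Structures and rationality

We use the framework of [4]. A game form $\Gamma$ has players $1,\dots,n$ with strategy sets $\Sigma_i$, here always finite. The language $\mathcal L_B(\Phi_\Gamma)$ is generated from the propositions $play_i(\sigma)$ by $\neg$, $\wedge$, and the operators $B_i$. We write $P_i$ for $\neg B_i\neg$.

A **$\Gamma$-structure** is a nonempty topological space of states, with a strategy $s_i(\omega)$ and a probability measure $Pr_i(\omega)$ on states for each player $i$ and state $\omega$. The pair $(s_i(\omega),Pr_i(\omega))$ is $i$'s **type** at $\omega$. It is required to be his type at every state of the support $Pr_i[\omega]$ as well. The formula $B_i\psi$ holds at $\omega$ if $\psi$ holds throughout $Pr_i[\omega]$. We assume, as is implicit in [4], that supports have measure one and that the relevant expectations exist. Finite structures carry the discrete topology.

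A **situation** is the set of formulas true at some state of some structure, and utilities $u_i$ are real functions of situations. A formula is **$i$-independent** if each occurrence of $play_i$ in it lies within the scope of some $B_j$ with $j\ne i$. By [4, Proposition 1], there is a unique situation that contains $play_i(\tau)$ and agrees with a given state $\omega$ on all $i$-independent formulas. Its utility for $i$ is denoted $\hat u_i(\tau,\omega)$.

The formula $RAT_i$ holds at $\omega$ if $s_i(\omega)$ maximizes the $Pr_i(\omega)$-expectation of $\hat u_i(\tau,\cdot)$ over $\tau\in\Sigma_i$, and $RAT$ is the conjunction of the $RAT_i$. A strategy is **rationalizable** if it is played at a state of some structure where $RAT$ is common belief, written $CB(RAT)$.

In any structure, we write $W$ for the set of states satisfying $CB(RAT)$. If $\omega\in W$, then $Pr_i[\omega]\subseteq W$. Since $RAT_i$ depends only on $i$'s type, $RAT$ holds throughout $W$.

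### 2.2 Specifications and witnesses

A **specification** gives each player a finite list of formulas with payoffs, such that every situation contains exactly one formula of the list. For algorithmic questions, payoffs are rational numbers in binary, strategy sets are listed explicitly, and the input is promised to be a specification. A **plain** specification writes each formula as a string. A **shared** specification writes each distinct subformula once and refers to it by name.

An **$i$-formula** is a subformula of the specification of the form $B_i\psi$. Let $k_i=|\Sigma_i|$, let $m_i$ be the number of distinct $i$-formulas, and let $\ell_i$ be the number of occurrences of $B_i$ when the specification is written plainly. The specification is **alternating** if, for every $i$, no occurrence of $B_i$ has another $B_i$ as its innermost enclosing modality. Set

$$h_i=\begin{cases}m_i&\text{if the specification is alternating,}\\ \ell_i^2&\text{otherwise.}\end{cases}$$

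A **witness** is a finite $\Gamma$-structure in which $RAT$ holds everywhere. Every strategy played in a witness is rationalizable. Conversely, a finite structure with $W\neq\emptyset$ becomes a witness when restricted to $W$.

### 2.3 Rules

Most of our games use preferences of a simple kind. A **rule** for player $i$ is a family $(\theta_\sigma)_{\sigma\in\Sigma_i}$ of Boolean combinations of $i$-independent formulas of the form $B_i\psi$, with exactly one $\theta_\sigma$ true in each situation. The associated utility is $1$ if $\bigvee_\sigma(play_i(\sigma)\wedge\theta_\sigma)$ holds, and $0$ otherwise.

LEMMA 1. *If $i$'s utility is given by a rule, then in any structure $RAT_i$ holds at $\omega$ if and only if $\theta_{s_i(\omega)}$ does.*

PROOF. By $i$-independence, $\hat u_i(\tau,\omega')$ is the truth value of $\theta_\tau$ at $\omega'$. This depends only on $i$'s type, so on $Pr_i[\omega]$ it equals the truth value at $\omega$. Hence the prescribed strategy has expected utility $1$, and all others have expected utility $0$. □

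## 3. EXAMPLES

The players are Alice ($A$) and Bob ($B$). We abbreviate $P_BP_A$ by $\Diamond$. The properties of these games are proved in Section 4.2.

*Example 2. Pay brackets.* Fix $k\ge1$ and $m\ge0$, and let $K=k(m+1)$. Alice grants a raise in $\{0,\dots,K-1\}$. The raises fall into $m+1$ brackets of $k$ consecutive values. As in the pay raise game of [4], Bob's reference point is the worst case he considers possible. He attends to the lowest such bracket and guesses a position in $\{0,\dots,k-1\}$ within it.

Formally, let $z$ be the number of true formulas among

$$B_B\bigvee_{a\ge rk}play_A(a),\qquad r=1,\dots,m,$$

and let $\gamma=zk+s_B$ be Bob's guess. Bob gets $1$ if $s_A=\gamma$. Alice gets $1$ if $s_A\equiv\gamma+1\pmod K$. All other payoffs are $0$. This specification is alternating, with $m_A=0$ and $m_B=m$. □

*Example 3. The introspective couple.* Bob chooses a bit, and $p$ says that it is $1$. Each player summarizes his or her beliefs by a word of $d$ bits. Bob's word is the lexicographically least word that he thinks Alice might have. Alice's word is the least that she considers possible for Bob's choice followed by the first $d-1$ bits of his word.

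The words are given by formulas $x^i_1,\dots,x^i_d$. Put

$$y^A_1=p,\qquad y^A_r=x^B_{r-1}\ \ (r>1),\qquad y^B_r=x^A_r,$$

$$x^i_r=B_i\Big(\Big(\bigwedge_{q<r}(y^i_q\leftrightarrow x^i_q)\Big)\to y^i_r\Big).$$

This defines the formulas in the order $x^A_1,x^B_1,x^A_2,x^B_2,\dots$. Each is both $A$-independent and $B$-independent.

Given circuits $f,g:\{0,1\}^d\to\{0,1\}$, Bob's rule is to play $f(x^B)$, and Alice's is to play $g(x^A)$. We also allow Alice to have a single strategy, in which case $g$ is omitted. The shared specification has size $O(d^2+|f|+|g|)$, with $m_A,m_B\le d$. □

*Example 4. A conditional proposal.* Alice has a single strategy, and Bob either proposes ($p$) or does not. Let $\chi$ and $\psi$ be formulas of basic modal logic, with one diamond $\langle\cdot\rangle$ and variables $v_1,\dots,v_d$. Define

$$\delta_0(\alpha)=\Diamond(p\wedge\alpha),\qquad \delta_{r+1}(\alpha)=\Diamond(\neg p\wedge\delta_r(\alpha)).$$

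Let $\alpha\mapsto\alpha^*$ be the translation that commutes with the Boolean connectives and satisfies

$$v_r^*=\delta_r(\top),\qquad(\langle\cdot\rangle\alpha)^*=\delta_0(\alpha^*).$$

Variables are thus encoded by lengths of paths, in the spirit of [14]. Bob's rule is to propose if and only if

$$\varphi=\chi^*\wedge\delta_{d+1}(\psi^*)$$

holds. The specification is alternating, and its plain length is polynomial in the lengths of $\chi$ and $\psi$. □

## 4. THE SIZE OF WITNESSES

### 4.1 Small witnesses

Fix a specification. An $i$-formula is **exposed** if it has an occurrence whose innermost enclosing modality, if there is one, is not $B_i$. A **sketch** for $i$ consists of a strategy in $\Sigma_i$ and a truth assignment to the exposed $i$-formulas. Let $E_i$ be the set of sketches for $i$, and let $E=\prod_iE_i$.

Each formula in a payoff list is a Boolean combination of primitive propositions and exposed formulas, so each $e\in E$ gives it a truth value. Let $U_i(e)$ be the payoff of the first formula in $i$'s list that is true under $e$, or $0$ if there is none.

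For $\sigma\in\Sigma_i$ and nonempty $X\subseteq E$, we define a truth assignment $val_i(\sigma,X)$ to all $i$-formulas, by induction on length. In an $i$-formula $B_i\psi$, the body $\psi$ is a Boolean combination of primitive propositions, shorter $i$-formulas, and exposed formulas of other players. Evaluate $\psi$ at $e\in X$ by taking $i$'s strategy to be $\sigma$, using $val_i(\sigma,X)$ for the shorter $i$-formulas, and reading everything else from $e_{-i}$. Declare $B_i\psi$ true if $\psi$ comes out true for all $e\in X$. Let $\kappa_i(\sigma,X)\in E_i$ be the sketch consisting of $\sigma$ and the resulting values of the exposed formulas.

Call $\sigma$ **optimal for $X$** if, for some probability measure $\mu$ with support exactly $X$, it maximizes

$$\tau\ \mapsto\ \sum_{e\in X}\mu(e)\,U_i(\kappa_i(\tau,X),e_{-i}).\tag{1}$$

Order each $\Sigma_i$. Let $G_i(X)=\kappa_i(\sigma,X)$, where $\sigma$ is the least strategy optimal for $X$, and let $G(X)=(G_1(X),\dots,G_n(X))$.

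Optimality can be tested by a linear program that maximizes $\min_{e\in X}\mu(e)$. So $G(X)$, together with suitable measures, is computable in time polynomial in $|X|$ and the shared size of the specification.

A nonempty set $Y\subseteq E$ is **self-supporting** if each of its elements equals $G(X)$ for some nonempty $X\subseteq Y$. Write $Y_i$ for its projection to $E_i$.

LEMMA 2. *A self-supporting set $Y$ yields a witness with at most $n|Y|^2$ states and at most $|Y_i|$ types of player $i$, in which the strategy profile of every $e\in Y$ is played.*

PROOF. For each $i$ and $t\in Y_i$, choose $X_t\subseteq Y$ with $t=G_i(X_t)$, and a measure $\mu_t$ showing that the strategy in $t$ is optimal for $X_t$. Let

$$\Omega=\{(t,e_{-i}) : 1\le i\le n,\ t\in Y_i,\ e\in Y\}.$$

This set contains $Y$. At a state $\omega$ with $\omega_i=t$, player $i$ plays the strategy $\sigma$ in $t$, and $Pr_i(\omega)$ is the image of $\mu_t$ under $e\mapsto(t,e_{-i})$. His type depends only on $t$, so this is a $\Gamma$-structure of the stated size.

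We claim that every $i$-formula has at $\omega$ the value given by $val_i(\sigma,X_t)$. Argue by induction on length, for all players at once. At a state $(t,e_{-i})$ with $e\in X_t$, the induction hypothesis says that shorter $i$-formulas have their values under $val_i(\sigma,X_t)$, and that shorter exposed formulas of other players have the values recorded in $e_{-i}$. The semantic clause for $B_i$ is therefore the defining clause of $val_i$, which proves the claim.

To evaluate a deviation to $\tau$, temporarily adjoin a copy of each state in $Pr_i[\omega]$. At the copies, $i$ plays $\tau$ and holds the copy of $Pr_i(\omega)$. The other players retain their strategies and their beliefs, which concern only original states. The result is a $\Gamma$-structure in which truth at the original states is unchanged.

By induction on formulas, each copy agrees with its original on all $i$-independent formulas. These include all formulas $B_j\psi$ with $j\neq i$. The induction used for the claim then shows that the $i$-formulas have the values $val_i(\tau,X_t)$ at the copies. Hence

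$$\hat u_i(\tau,(t,e_{-i}))=U_i(\kappa_i(\tau,X_t),e_{-i})\qquad(e\in X_t).$$

Thus $i$'s expected utility at $\omega$ is given by (1), and $\sigma$ maximizes it. □

The obvious self-supporting sets are the cycles of $e\mapsto G(\{e\})$, in which all beliefs are point masses. Such cycles can be exponentially long. We look instead for a set supported by a single chain of subsets.

For a sequence $s=(e_1,\dots,e_r)$ of distinct elements of $E$, with $r\geq1$, write $X_j=\{e_1,\dots,e_j\}$ and $\lambda_j=G(X_j)$. Call $s$ **complete** if $\{\lambda_1,\dots,\lambda_r\}=X_r$. In that case $X_r$ is self-supporting.

The next lemma is the generalized Sperner lemma [11] for a barycentric subdivision. We give a pivoting proof in the manner of [17], since Section 5 uses the graph it constructs.

LEMMA 3. *A complete sequence exists.*

PROOF. Fix $a\in E$. A *door* is a pair $(s,k)$, with $1\le k\le r$, such that replacing $\lambda_k$ by $a$ turns $(\lambda_1,\dots,\lambda_r)$ into a permutation of $(e_1,\dots,e_r)$. Its *sign* is $(-1)^r$ times the sign of that permutation. Each door has at most one link of each of two kinds.

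The *first link* is defined as follows.

- If $k<r$, interchange $e_k$ and $e_{k+1}$, retaining $k$. Only $X_k$ changes, so the result is a door of opposite sign.
- If $k=r$ and $e_r\ne a$, then $e_r=\lambda_{k'}$ for a unique $k'<r$. Link to the door $((e_1,\dots,e_{r-1}),k')$. The permutation changes by a transposition and the length drops by one, so the sign is preserved.
- If $k=r$ and $e_r=a$, there is no first link. Here either $r=1$, or $(e_1,\dots,e_{r-1})$ is complete.

The *second link* is defined as follows.

- If $\lambda_k\in X_r\setminus\{a\}$, then $\lambda_k=\lambda_{k'}$ for a unique $k'\ne k$. Link to the door $(s,k')$, which has opposite sign.
- If $\lambda_k\notin X_r$, link to the door $((e_1,\dots,e_r,\lambda_k),r+1)$.
- If $\lambda_k=a$, there is no second link, and $s$ is complete.

The two operations that preserve length are involutions, and the two that change length are inverse to each other. The doors therefore form disjoint paths and cycles. Direct the first link out of a positive door and the second link into it, and do the reverse at negative doors. This is consistent, because a link has the same kind at both ends exactly when the two signs differ.

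The door $((a),1)$ is negative and has no first link. If it has no second link, then $(a)$ is complete. Otherwise it begins a path. Every other door that lacks a link, in particular the end of this path, yields a complete sequence. □

It remains to bound the number of values that $G$ takes on a chain.

LEMMA 4. *Along any chain $X_1\subset\dots\subset X_r$ of nonempty subsets of $E$, and for any fixed $\sigma$, the sketch $\kappa_i(\sigma,X_j)$ changes at most $h_i$ times.*

PROOF. In an alternating specification, each $i$-formula asserts that all elements of $X_j$ have some fixed property. It can change only once, from true to false. This gives the bound $m_i$.

In general, the *children* of an $i$-formula $\varphi=B_i\psi$ are the occurrences of $i$-formulas in $\psi$ that lie under no modality of $\psi$. Its *weight* $w$ is one plus the sum of the weights of its children. We show by induction that $\varphi$ changes at most $w^2$ times. Without children it changes at most once.

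Otherwise, let the children have weights $w_1\ge w_2\ge\cdots$, and let them change $c_1,c_2,\dots$ times. At most $\sum_qc_q$ steps of the chain change some child. For each fixed vector of values of the children, $\varphi$ asserts that all elements of $X_j$ have a fixed property. So there is at most one step at which the children keep that vector and $\varphi$ changes. At most $2(1+\sum_{q\ge2}c_q)$ vectors occur. The number of changes of $\varphi$ is therefore at most

$$c_1+3\sum_{q\ge2}c_q+2\ \le\ w_1^2+3\sum_{q\ge2}w_q^2+2\ \le\ \Big(\sum_qw_q\Big)^2+2\ \le\ w^2.$$

The middle inequality uses $2w_1w_q\ge2w_q^2$.

Now choose, for each exposed $i$-formula, an occurrence that exposes it. None of these is a child of another occurrence, so their weights count disjoint sets of occurrences of $B_i$. The weights sum to at most $\ell_i$, and their squares sum to at most $\ell_i^2$. □

THEOREM 1. *Every finitely specified $\mathcal L_B(\Phi_\Gamma)$-game with finite strategy sets has a witness in which each player $i$ has at most $k_i\min(h_i+1,\,2^{m_i})$ types, and which has at most $nR^2$ states, where*

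$$R=\sum_i k_i(k_i+1)(k_ih_i+1).$$

PROOF. Let $Y$ be the set of entries of a complete sequence. It is self-supporting, and it is the set of values of $G$ on a chain. By Lemma 4, each strategy contributes at most $h_i+1$ sketches to $Y_i$. Also $|E_i|\le k_i2^{m_i}$. Lemma 2 gives the bound on types.

For the bound on states, we show that $G$ takes at most $R$ values on any chain. Fix $i$. The chain splits into at most $k_ih_i+1$ intervals on which all the sketches $\kappa_i(\tau,X_j)$ are constant.

On such an interval, each $e$ determines a fixed payoff vector in $\mathbb R^{k_i}$. The vectors (1) obtainable from measures with support $X_j$ form the relative interior of the convex hull of the payoff vectors of $X_j$. The affine hull changes at most $k_i$ times. While it is constant, the relative interior only grows, so the least optimal strategy can only decrease.

The chain thus splits into at most $k_i(k_i+1)(k_ih_i+1)$ intervals on which $G_i$ is constant. Summing the numbers of changes over $i$ gives the claim. □

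### 4.2 Lower bounds

We begin with the introspective couple. Associate with $f$ the shift register

$$\Phi(w_1\cdots w_d)=f(w)\,w_1\cdots w_{d-1}.$$

Let $x^i(\omega)$ and $y^i(\omega)$ be the words of truth values at $\omega$, and let $V_i=\{x^i(\omega):\omega\in W\}$.

PROPOSITION 1. *In any structure for Example 3, $V_A=V_B$, and this set is a union of cycles of $\Phi$.*

PROOF. The word $x^i$ has the value $x^i(\omega)$ throughout $Pr_i[\omega]$. Hence $x^i_r$ is false at $\omega$ exactly when some $y^i(\omega')$, with $\omega'\in Pr_i[\omega]$, agrees with $x^i(\omega)$ before position $r$ and has $0$ in position $r$. By induction on $r$, the word $x^i(\omega)$ is the lexicographically least of these words $y^i(\omega')$. In particular it is one of them.

By Lemma 1, Bob plays $f(x^B)$ throughout $W$, so $y^A=\Phi(x^B)$ there. Since $y^B=x^A$, we obtain

$$V_B\subseteq V_A\subseteq\Phi(V_B).$$

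These sets are finite and $|\Phi(V_B)|\le|V_B|$. They are therefore equal, and $\Phi$ permutes them. □

PROPOSITION 2. *In Example 4, proposing is rationalizable if and only if some Kripke model makes $\chi$ true everywhere and $\psi$ true somewhere. In that case Bob proposes in some witness.*

PROOF. Suppose that Bob proposes somewhere in $W$. Form a Kripke model on the $p$-states of $W$, using the accessibility relation of $\Diamond$ and making $v_r$ true where $v_r^*$ holds. By induction, $\alpha$ holds at a world exactly when $\alpha^*$ holds at that state. By Lemma 1, $\varphi$ holds at all these states. Its first conjunct makes $\chi$ true everywhere, and its second provides a world satisfying $\psi$.

Conversely, take a Kripke model as in the statement, with $\psi$ true at $w_0$. By filtration [5] we may assume that it is finite. Add a path of new worlds

$$q_{d+1}\to q_d\to\dots\to q_1\to w_0.$$

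From each old world $w$, add an edge to $q_{d+1}$, and an edge to each $q_r$ such that $v_r$ holds at $w$. Let $p$ hold exactly at the old worlds, and interpret $\Diamond$ by the edges.

For $1\le r\le d$, an old world satisfies $\delta_r(\top)$ exactly when it has an edge to $q_r$. So $\alpha^*$ has at each old world the original value of $\alpha$, and $\varphi$ holds at all old worlds. At a new world, $\delta_{d+1}(\psi^*)$ fails. Thus $p\leftrightarrow\varphi$ holds everywhere, and every world has a successor.

Now take as states all pairs $(w,w')$ of worlds. At $(w,w')$, Bob proposes if and only if $p$ holds at $w$, and his belief is uniform on $\{(w,w''):w\to w''\}$. Alice is certain of $(w',w')$. This is a $\Gamma$-structure. A formula built from $p$ by Boolean connectives and $\Diamond$ holds at $(w,w')$ exactly when it holds at $w$. By Lemma 1, the structure is a witness. □

THEOREM 2.

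*(a) For all $k\geq1$ and $m\geq0$, every witness for Example 2 has at least $k_i(m_i+1)=k(m+1)$ types of each player $i$.*

*(b) For every $d\geq1$, there is a $1\times2$ game with a shared specification of size $O(d^2)$ and $m_A,m_B\le d$, all of whose witnesses have at least $2^d$ types of each player.*

*(c) For every $d\geq1$, there is a $1\times2$ game with a plain alternating specification of length $O(d^3)$ and $m_A,m_B=O(d)$, in which proposing is rationalizable, but every witness where Bob proposes has at least $2^d$ types of Bob.*

PROOF. (a) In a witness, Bob's expected utility from $b$ is the probability that Alice plays $zk+b$. By the definition of $z$, this is positive for some $b$. So every value taken by $\gamma$ is played by Alice somewhere.

Alice's expected utility from $a$ is the probability that $\gamma\equiv a-1$. So if she plays $a$, then $\gamma$ takes the value $a-1$ modulo $K$ somewhere. The set of values of $\gamma$ is thus closed under subtracting one, and has $K$ elements. Since Bob's type determines $\gamma$, he has at least $K$ types. Alice plays all $K$ of her strategies.

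(b) There is a circuit $f$ of size $O(d)$ for which $\Phi$ is a single cycle on $\{0,1\}^d$. One takes the linear feedback given by a primitive polynomial of degree $d$ over $\mathbb F_2$, and complements it when $w_1=\dots=w_{d-1}=0$ [13]. Use this $f$ in Example 3. By Proposition 1, each $x^i$ takes all $2^d$ values, and $x^i$ is determined by $i$'s type.

(c) Regard $v_1,\dots,v_d$ as a binary number, and let $c_r$ be a Boolean formula of length $O(d)$ for the $r$th bit of its successor modulo $2^d$. In Example 4, take $\psi=\top$ and

$$\chi=\langle\cdot\rangle\top\wedge\bigwedge_r\big((c_r\to\neg\langle\cdot\rangle\neg v_r)\wedge(\neg c_r\to\neg\langle\cdot\rangle v_r)\big).$$

This formula holds throughout a cycle of length $2^d$, so proposing is rationalizable. Any model in which it holds everywhere contains all $2^d$ valuations. Apply this to the model extracted in the proof of Proposition 2, where the valuation is determined by Bob's type. The size bounds follow from the definition of the translation. □

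## 5. COMPLEXITY

### 5.1 Finding rationalizable strategies

PPAD [18] consists of the search problems reducible to End-of-Line. There one is given circuits describing a directed graph with in-degrees and out-degrees at most one, together with a source, and must find another source or a sink. Finding a Nash equilibrium of a classical two-player game is PPAD-complete [6].

THEOREM 3. *Finding a witness is in PPAD for plain specifications, and for shared specifications that are alternating.*

PROOF. In both cases $R$ is polynomial in the input size. A door of length $r$ has $r-1$ distinct values of $G$ on a chain, so $r\le R+1$ by the proof of Theorem 1. Doors thus have descriptions of polynomial length. They can be recognized, and their signs and links computed, in polynomial time.

Unless $(a)$ is already complete, the graph of Lemma 3 is an instance of End-of-Line with source $((a),1)$. Any solution gives a complete sequence, from which the witness of Lemma 2 is computed in polynomial time. □

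We next give evidence that PPAD cannot be replaced by polynomial time, even if only the strategies are wanted. An instance of **Sink-of-Verifiable-Line** [1, 3] consists of a string $x_0$, an integer $T$ in binary, and circuits $Next$ and $Ver$. Let $x_t=Next^t(x_0)$. It is promised that, for $t\le T$, $Ver(x,t)=1$ if and only if $x=x_t$. The task is to find $x_T$. This problem has no polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist [3].

THEOREM 4. *Given an instance of Sink-of-Verifiable-Line and a bit position, one can construct in polynomial time a plain alternating specification of a two-player game in which every rationalizable strategy of Bob reveals that bit of $x_T$.*

PROOF. We arrange that uncertainty takes the bitwise disjunction of encoded positions on the line, and that such a disjunction still allows progress.

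*Replacing circuits by formulas.* Let $Next$ take the time as a second argument. By repeating the last label, we may assume that $T+1$ is a power of two.

Let $C$ be a circuit that, on $(x,t)$, computes $Next(x,t)$ and then $Ver(Next(x,t),t+1)$. Order its gates topologically, and pad it to $J-1$ gates, with $J$ a power of two. Define a new label for time $tJ+j$, where $0\le j<J$. It consists of $x_t$, the values of all gates of $Ver$ on $(x_t,t)$, and the values of the first $j$ gates of $C$ on $(x_t,t)$, with zeros for the remaining gates.

A formula of polynomial size verifies this label gate by gate. The next label is obtained by evaluating one more gate or, when $j=J-1$, by copying $x_{t+1}$ and its verification out of $C$ and clearing the rest. The last label contains $x_T$. We may therefore assume that $Ver$ and each output bit of $Next$ are formulas of polynomial size, and that $T=2^L-1$.

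*Encoding positions.* We store checkpoints, an idea also used in the pebbling arguments of [1, 3]. For $t$ with binary digits $t_1\cdots t_L$, most significant first, the *code* $c(t)$ has $L$ blocks, each consisting of two flags and room for a label. Block $q$ is

$$(1,0,\mathbf 0)\ \text{ if }t_q=0,\qquad(0,1,x_{t_1\cdots t_q0\cdots0})\ \text{ if }t_q=1.$$

The label $x_t$ is stored in the last block with $t_q=1$, unless $t=0$. Let $D$ be the length of a code. We construct $F:\{0,1\}^D\to\{0,1\}^D$ with two properties.

1. $F(Z)$ is always a code.
2. If $Z$ is the bitwise disjunction of the codes $c(t)$ for $t$ in a nonempty set $I$, then $F(Z)=c(t')$, where $t'>\min I$ or $t'=T$.

If some block of $Z$ has both flags set, let $q$ be the first. Keep the earlier blocks, clear the first flag of block $q$, and reset the later blocks to $(1,0,\mathbf 0)$. For $Z$ as in property 2, the members of $I$ agree before digit $q$, and those with $t_q=1$ store the same label there. The result is the code of $t_1\cdots t_{q-1}10\cdots0$, which exceeds $\min I$.

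If no block has both flags set, read $t$ from the second flags and $x_t$ from its place in the code. If $t=T$, keep $Z$. Otherwise replace the last block having $t_q=0$ by $(0,1,Next(x_t,t))$, and reset the later blocks. For $Z$ as in property 2, we have $I=\{t\}$, and the result is $c(\min(t+1,T))$.

Finally, use $Ver$ to test whether the result is a code, and output $c(0)$ if it is not. This construction composes a constant number of stages computed by polynomial-size formulas. So each output bit $F_q$ has a polynomial-size formula.

*The game.* Alice has one strategy. Bob chooses a triple $(j,b,a)\in\{1,\dots,D\}\times\{0,1\}^2$, consisting of a phase, a data bit, and an answer. Let $ph_j$ say that the phase is $j$, with $ph_0=ph_D$, and let $bit$ say that $b=1$. Put

$$\Diamond_j\alpha=\Diamond(ph_j\wedge\alpha),\qquad Z_q=\Diamond_{D-1}\cdots\Diamond_q\,bit\quad(q<D),\qquad Z_D=bit.$$

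Let $o$ be the position in $c(T)$ of the desired bit of $x_T$. Bob's rule prescribes

- the least $j$ such that $\Diamond ph_{j-1}$ holds;
- for $b$, the truth value of $\Diamond_{j-1}\cdots\Diamond_0F_j(Z_1,\dots,Z_D)$;
- for $a$, the truth value of $\Diamond_{j-1}\cdots\Diamond_0F_o(Z_1,\dots,Z_D)$.

The specification is alternating and has polynomial plain length.

Consider any structure with $W\ne\emptyset$. A *step* is a move along the accessibility relation of $\Diamond$ that lowers the phase by one, cyclically. By Lemma 1, every state of $W$ has a step, and steps stay in $W$. For $\omega\in W$ of phase $D$, let $Q(\omega)$ be the nonempty set of states reached in $D$ steps. These again have phase $D$.

The formula $Z_q$ holds at $\omega$ exactly when some state reached in $D-q$ steps satisfies $bit$. Such a state has phase $q$, so it satisfies $bit$ exactly when some state reached in $q$ further steps satisfies $F_q(Z)$. Therefore

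$$Z(\omega)=\bigvee_{\omega'\in Q(\omega)}F(Z(\omega')).$$

By property 1 we can write $F(Z(\omega))=c(t(\omega))$. Choose a state $\omega\in W$ of phase $D$ that minimizes $t(\omega)$. Property 2 forces $t(\omega)=T$. Hence $F(Z)=c(T)$ at all states of phase $D$ in $W$, and Bob's answer is correct throughout $W$. □

### 5.2 Shared specifications

Theorem 2(b) already rules out writing down a witness in polynomial time. Naming the strategies is hard as well.

THEOREM 5. *Given a shared specification, a rationalizable strategy for each player can be found in polynomial space. The problem is PSPACE-hard, even for $2\times2$ games with payoffs in $\{0,1\}$ in which Alice has exactly one rationalizable strategy.*

PROOF. For the upper bound, start anywhere in $E$ and apply $e\mapsto G(\{e\})$ a total of $|E|$ times. This takes polynomial space and ends on a cycle. The cycle is self-supporting, so Lemma 2 applies.

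For hardness, fix a polynomial-space decision procedure and an input. We cannot choose where in a belief structure a computation begins, so we make the computation self-stabilizing in the sense of Dijkstra [7].

Let a string $c\in\{0,1\}^\nu$ hold a machine configuration, a clock long enough for the entire run, and a verdict bit. Define a map $H$ on these strings. If the clock is below its maximum, $H$ increments it and advances the machine, leaving halted or malformed configurations unchanged. At the maximum, $H$ records in the verdict bit whether the configuration is accepting, and resets both the clock and the machine. After two resets the verdict is correct and remains so. Thus every periodic point of $H$ carries the correct verdict. The length $\nu$ is polynomial, and $H$ is computable in polynomial time.

We simulate $H$ by a shift register. Let

$$enc(c)=11\,0c_1\,0c_2\cdots0c_\nu\,0,$$

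a word of length $L=2\nu+3$. In a concatenation of such words, $11$ occurs only at the beginnings of words. Let $d=2L-1$, and read the register from its oldest bit to its newest.

Call its content *parsed* if it ends in $enc(c)u$, where $u$ is a proper, possibly empty, prefix of $enc(H(c))$. The pair $(c,u)$ is unique, since a second parse would put $11$ in the interior of a word. On parsed contents, let $f$ be the bit following $u$ in $enc(H(c))$, and let $g$ be the verdict in $c$.

On other contents, let $u$ be the longest suffix that is a prefix of $enc(0^\nu)$. It is a proper prefix, since the content is not parsed. Let $f$ be the next bit of $enc(0^\nu)$, and let $g=0$. Circuits for $f$ and $g$ can be constructed in polynomial time.

While the content is unparsed, each application of $\Phi$ lengthens $u$. So the content is parsed within $L$ steps. It then stays parsed, and $c$ is replaced by $H(c)$ every $L$ steps. Consequently, every periodic point of $\Phi$ is parsed, its string $c$ is periodic under $H$, and $g$ gives the correct verdict there.

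Use $f$ and $g$ in Example 3. By Lemma 1 and Proposition 1, Alice plays the correct verdict at every state satisfying $CB(RAT)$, in every structure. By Theorem 1 she has a rationalizable strategy, so it is unique and decides the input. □

### 5.3 Testing a given strategy

We use the EXPTIME-completeness of global consequence in basic modal logic (see [10] and [5, Chapter 6]), in the following form. Given formulas $\chi$ and $\psi$ with one modality, it is EXPTIME-complete to decide whether some Kripke model makes $\chi$ true everywhere and $\psi$ true somewhere.

THEOREM 6. *Deciding whether a given strategy is rationalizable is EXPTIME-hard, even for plain alternating specifications of $1\times2$ games with payoffs in $\{0,1\}$.*

PROOF. The game of Example 4 is constructed in polynomial time, and Proposition 2 shows that the construction is a reduction. □

By the time hierarchy theorem, no polynomial-time algorithm decides whether it is rationalizable for Bob to propose. By Theorem 3, finding *some* rationalizable choice for him is no harder than finding a Nash equilibrium of a classical game.

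Two gaps remain for plain specifications. We have not shown that finding a witness is PPAD-hard. And for non-alternating formulas, we do not know whether the quadratic dependence on $\ell_i$ in Theorem 1 is necessary.
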